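# The Price of a Common Monitoring Calendar

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the robust monitoring model of Iancu, Trichakis and Yoon, equidistant observations are optimal when the uncertainty envelope is stationary and either convex or concave. We determine how far this extends without the curvature condition, for stationary box uncertainty and monotone rewards. We ask how many common dates, scaled to the stopping time, keep the worst-case deterioration of every process within a factor $r>1$ of what $n$ individually timed observations achieve. Suppose first that average deterioration rates are single-peaked, which covers convex, concave and S-shaped envelopes. Up to lower-order terms as $n\to\infty$, the worst-case answer for $d$ known processes is $rd\,(1-(1-1/r)^{1/d})\,n$. For unknown envelopes it is $r\ln(r/(r-1))\,n$, attained by geometrically shrinking intervals. A factor $1+\varepsilon$ thus costs about $\ln(1/\varepsilon)$ dates per individual observation, whereas equidistant monitoring needs at least $1/\varepsilon$. For arbitrary unknown stationary envelopes, no calendar has a factor below 2, and for $r\ge2$ the logarithmic formula holds with $\lfloor r\rfloor$ in place of $r$.

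*Key words:* robust optimization, monitoring, inspection schedules, lower bounds

## 1. Introduction

Monitoring schedules are often shared. A medical guideline sets examination dates for patients whose conditions evolve differently. A lender appraises several kinds of collateral in one field visit. The dates must serve many processes at once, and may have to be fixed before any of them is calibrated. The usual choice is to space them equally.

Iancu, Trichakis and Yoon (2021), henceforth ITY, supply a foundation for this practice. In their model, each observation limits how far a process can subsequently fall, through an *envelope* that grows with the elapsed time. They show that static monitoring matches dynamic monitoring in the worst case. Their Theorem 3 adds that, for a stationary envelope that is convex or concave, it is optimal to space the observations equally up to the stopping time. The pattern is the same for all such envelopes, so sharing it costs nothing.

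The curvature condition is restrictive. An envelope that accelerates and later saturates, as a bounded health score might, is neither convex nor concave. How much does equidistant monitoring then lose, and what should replace it?

We say that a calendar has *factor* $r$ for a process if its worst-case deterioration is at most $r$ times the least achievable with $n$ observations timed for that process alone. Under stationary box uncertainty, we obtain the following results.

- **Equidistant monitoring.** Over all envelopes, the best factor guaranteed by $m\ge n$ equidistant dates is exactly $\lceil m/(m-n+1)\rceil$. With $m=n$, one inflection point raises the worst-case factor from 1 to $n$ (Theorem 1 and §4.1).

- **Known processes.** For $d$ envelopes with single-peaked average rates and fixed $r>1$, the worst-case number of common dates needed is $\beta_{r,d}\,n+O_{r,d}(\log n)$, where
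$$\beta_{r,d}=rd\left(1-(1-1/r)^{1/d}\right).$$
At $r=1$, merging the $d$ individual schedules is worst-case optimal to within one date (Theorem 2).

- **Unknown processes.** The smallest calendar with factor $r>1$ for all single-peaked envelopes has $\beta_r n+O_r(1)$ dates, where
$$\beta_r=r\ln\frac r{r-1}.$$
Equidistant calendars need at least $r(n-1)/(r-1)$. For a 1% tolerance, the two coefficients of $n$ are about 4.66 and 101. Although the model is time-homogeneous, the optimal coefficient is attained by geometrically shrinking intervals (Theorem 3).

- **Arbitrary envelopes.** No finite calendar has a factor below 2 for all envelopes. For $r\ge 2$, the smallest has $\beta_{\lfloor r\rfloor}n+O(\sqrt n)$ dates. Factor 2 therefore takes about $(2\ln2)\,n$ dates, and further dates cannot improve it (Theorem 4).

### 1.1. Literature Review

The model and the optimality of equal spacing under curvature conditions are due to ITY. Nohadani and Roy (2017) earlier gave conditions under which a single observation is best placed at the midpoint. We know of no previous guarantees for common calendars in this model without curvature conditions.

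Unequal spacing also arises in minimax inspection for a failure with an unknown distribution (Derman 1961, Keller 1974). That literature balances inspection costs against detection delay, and does not compare one schedule with many individually optimal ones. Our question is nearer in spirit to the analysis of coordinated replenishment by Roundy (1985).

Mathematically, the closest work is speed-robust scheduling. Eberle et al. (2023) and Minařík and Sgall (2024) divide infinitesimal jobs into $m$ bags before learning the speeds of $n$ machines. Geometric bag sizes give the optimal makespan ratio $1/(1-(1-1/n)^m)$ for $m\ge n$, and the hard instances have one fast machine and $n-1$ equal slow ones. We borrow both ideas.

Two differences prevent a transfer of their results. Their factor stretches lengths, while ours multiplies an unknown nonlinear cost of those lengths. In addition, bags can be grouped freely, while monitoring intervals can be combined only if they are consecutive. The second restriction is the main difficulty in Theorem 4. We also use the standard device of treating many objectives at once through threshold functions (see, e.g., Goel and Meyerson 2006).

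### 1.2. Notation and Terminology

Throughout, $n\ge2$ and $r\ge1$, and monotonicity is weak. A *schedule* is a set $S=\{0=s_0<\dots<s_m\}$, whose *size* is $|S|=m$. Its *gaps* are the intervals between consecutive dates. A *calendar* is a schedule with $s_m=1$, and $E_m$ denotes the equidistant calendar of size $m$.

A *route* is an increasing sequence of dates of $S$ from $0$ to $s_m$. Its *steps* may skip dates. A *partition* of $t$ is a list of $n$ nonnegative *parts* that sum to $t$.

## 2. Model

### 2.1. State Evolution and Uncertainty Set

An *envelope* is an increasing, left-continuous function $L:[0,\infty)\to[0,\infty)$ with $L(0)=0$. There are $d$ processes on $[0,T]$, with known initial state $\boldsymbol x_0$. Any two observations of process $j$, at times $t_p<t_q$, satisfy
$$x^j_p-L_j(t_q-t_p)\le x^j_q\le x^j_p+U_j(t_q-t_p),\tag{1}$$
where $L_j$ and $U_j$ are envelopes. These are the stationary box sets of ITY, with process-specific bounds and $L=-\ell$. Stopping at time $t$ yields a reward $g(t,\boldsymbol x)$ that is increasing in $\boldsymbol x$.

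The *cost* of a route or partition is the sum of $L$ over its step lengths or parts. Let $D_L(S)$ be the least cost of a route in $S$, and let $C_n(L,t)$ be the least cost of a partition of $t$. The latter minimum exists because $L$ is lower semicontinuous. We write $C_n(L)=C_n(L,1)$, and apply these maps componentwise to $\boldsymbol L=(L_1,\dots,L_d)$.

### 2.2. Decision Problem

Under *individual monitoring*, the decision maker (DM) dynamically chooses up to $n$ observation times for each process. Every process must be observed at the stopping time, and this observation counts toward its budget. Let $J_n(\boldsymbol L)$ be the optimal worst-case reward. Apart from this counting convention, it is ITY's dynamic value when $d=1$, and an upper bound on that value otherwise.

Under a *common calendar* $S$, the DM picks $t$, observes all processes at the dates $tS$, and stops at $t$. Let $V_S(\boldsymbol L)$ be the optimal worst-case reward. As in ITY's Theorem 3, only the scalar $t$ remains to be optimized.

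We say that $S$ has *factor $r$ for $L$* if $D_L(S)\le rC_n(L)$.

**Proposition 1.** *We have*
$$V_S(\boldsymbol L)=\sup_{t\in[0,T]} g\big(t,\boldsymbol x_0-D_{\boldsymbol L}(tS)\big),\qquad J_n(\boldsymbol L)=\sup_{t\in[0,T]} g\big(t,\boldsymbol x_0-C_n(\boldsymbol L,t)\big).$$
*Let $\mathcal L$ be a class of envelopes closed under rescaling time. Then $S$ has factor $r$ for every $L\in\mathcal L$ if and only if $V_S(\boldsymbol L)\ge J_n(r\boldsymbol L)$ in every instance with $L_1,\dots,L_d\in\mathcal L$.*

*Proof.* Adding the lower bounds in (1) along a route shows that the final value of a process observed on a schedule $S'$ is at least $x_0-D_L(S')$.

After any feasible history, repeating the last observed value is feasible. Hence so is the lowest value permitted by (1), namely $x_k=\max_{p<k}\{x_p-L(t_k-t_p)\}$. This is the shortest-path recursion. By always choosing it, nature attains $x_0-D_L(S')$ on whichever schedule $S'$ is realized. Both formulas follow, since $C_n(L,t)$ is the minimum of $D_L(S')$ over schedules of size at most $n$ that end at $t$.

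The formulas give the "only if" statement. For the converse, take $d=T=1$, $x_0=0$ and $g(t,x)=x-rL(1)\mathbf 1\{t<1\}$. Then $V_S(L)=-D_L(S)$ and $J_n(rL)=-rC_n(L)$. ∎

Thus, using a calendar with factor $r$ is no worse than monitoring individually with $r$ times the uncertainty.

Let $m_{\mathcal L}(n,r,d)$ be the least $m$ such that any $d$ envelopes in $\mathcal L$ admit a calendar of size at most $m$ with factor $r$ for each of them. This calendar may depend on the envelopes. Let $m_{\mathcal L}(n,r,\infty)$ be the least size of a single calendar with factor $r$ for all of $\mathcal L$.

### 2.3. Examples of Envelopes

The *rate* of a length $\delta>0$ is $\rho(\delta)=L(\delta)/\delta$. We call $L$ *single-peaked* if $\rho$ is quasiconcave, that is,
$$\rho(\delta')\ge\min\{\rho(\delta),\rho(\delta'')\}\quad\text{whenever }\delta\le\delta'\le\delta''.$$
Let $\mathcal P$ be the class of single-peaked envelopes, and $\mathcal A$ the class of all envelopes.

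**Example 1 (Fixed curvature).** Convex and concave envelopes have monotone rates, so they lie in $\mathcal P$. For both, $E_n$ has factor 1, by Jensen's inequality and by subadditivity respectively. This is the content of ITY's Theorem 3.

**Example 2 (S-shaped envelopes).** Suppose $L$ is continuous, convex on $[0,c]$ and concave on $[c,\infty)$. The set $\{\rho\ge\theta\}$ meets $[c,\infty)$ in an interval. Its intersection with $(0,c]$ is empty or an interval containing $c$. Hence $L\in\mathcal P$.

**Example 3 (Threshold envelopes).** For $a>0$, let $\Lambda_a(\delta)=\delta\,\mathbf 1\{\delta>a\}$, which lies in $\mathcal P$. Let $\mu_S(a)$ be the total length of the gaps of $S$ longer than $a$. Then
$$D_{\Lambda_a}(S)=\mu_S(a),\qquad C_n(\Lambda_a)\le\big(1-(n-1)a\big)^+.\tag{2}$$
Indeed, every such gap lies in a step longer than $a$, and the route through all dates costs exactly $\mu_S(a)$. For the inequality, use $n-1$ parts equal to $a$ if $(n-1)a\le1$, and equal parts otherwise.

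## 3. Analysis

### 3.1. Equidistant Calendars

**Theorem 1.** *For $m\ge n$, the least factor that $E_m$ has for all of $\mathcal A$ is $\lceil m/(m-n+1)\rceil$. For $\mathcal P$, it is at least $m/(m-n+1)$. For $m<n$, no finite factor holds for all of $\mathcal P$.*

*Proof.* Let $m\ge n$ and $R=\lceil m/(m-n+1)\rceil$. Every partition of 1 satisfies $\sum_i\lfloor m\delta_i\rfloor\ge m-n+1$. Take $R$ steps of length $\lfloor m\delta_i\rfloor/m$ for each $i$, truncating on reaching 1. This gives a route of cost at most $R\sum_iL(\delta_i)$.

For the converse, choose $a<1/m$ so close to $1/m$ that $b=1-(n-1)a<(m-n+2)/m$. Let $L$ equal $0$ on $[0,a]$, $1$ on $(a,b]$ and $R$ beyond $b$. Then $C_n(L)\le1$. Every step in $E_m$ costs at least 1, and a route with no step longer than $b$ has at least $R$ steps. Thus $D_L(E_m)\ge R$.

The statements for $\mathcal P$ follow from (2) as $a\uparrow1/m$. ∎

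In particular, factor $r>1$ on $\mathcal P$ requires at least $r(n-1)/(r-1)$ equidistant dates.

### 3.2. Known Single-Peaked Envelopes

**Theorem 2.** *For all $r>1$ and $d\ge1$,*
$$\beta_{r,d}\,(n-1)\le m_{\mathcal P}(n,r,d)\le\beta_{r,d}\,n+d+1+\ln\frac{rn}{r-1}.$$
*Moreover, $d(n-1)\le m_{\mathcal P}(n,1,d)\le d(n-1)+1$.*

*Proof.* We use Lemmas 1 and 2, which are proved below. For the lower bound, take the $d$ envelopes $\Lambda_{a_i}$, with $a_i$ as in Lemma 1. By (2), a calendar with factor $r$ for each of them satisfies the hypothesis of that lemma.

*Construction.* Fix an optimal partition of 1 for each $L_j$. Let $b_j$ be its largest part, and let $M_j(h)$ be the total length of its parts of length at least $h$. Lay its positive parts end to end on $(0,1]$, longest first, as left-open intervals. Let $H_j(\sigma)$ be the length of the part containing $\sigma$. Then
$$h\le H_j(\sigma)\ \Longrightarrow\ M_j(h)\ge\sigma,\tag{3}$$
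and $W_j=1/H_j$ is an increasing step function with $\int_0^1W_j\le n$.

Define the decreasing function $H(s)=\min_jH_j(s/r)$ on $(0,1]$. Since $(1-1/r)W_j(1/r)\le n$, we have $(r-1)/(rn)\le H\le1$.

Generate dates backward, by $\tau_0=1$ and $\tau_{i+1}=(\tau_i-H(\tau_i))^+$, until $\tau_B=0$. By (3), each gap of length $h$ ends by time $rM_j(h)$, for every $j$. Splitting a gap preserves this property. After adding the dates $b_1,\dots,b_d$, Lemma 2 therefore gives factor $r$ for every $L_j$.

*Size.* For $i\le B-2$,
$$\int_{\tau_{i+1}}^{\tau_i}\frac{ds}{H(s)}\ge\frac{H(\tau_i)}{H(\tau_{i+1})}\ge1+\ln\frac{H(\tau_i)}{H(\tau_{i+1})}.$$
Summing over $i$ gives
$$B\le1+\ln\frac{rn}{r-1}+r\int_0^{1/r}\max_jW_j(\sigma)\,d\sigma.\tag{4}$$

Write $W_j$ as the sum of its initial value and its jumps. Because $\int_0^1 W_j\le n$, this expresses it as a convex combination of the zero function and functions
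$$w_z(\sigma)=(n/z)\,\mathbf 1\{\sigma>1-z\},\qquad 0<z\le1.$$
On $(0,1/r]$, the zero function and every $w_z$ with $z<1-1/r$ coincide with $w_{1-1/r}$.

The integral in (4) is convex in each $W_j$. It thus suffices to bound it when $W_j=w_{z_j}$, with $1\ge z_1\ge\dots\ge z_d\ge z_{d+1}:=1-1/r$. In that case it equals
$$n\sum_{j=1}^d\Big(1-\frac{z_{j+1}}{z_j}\Big)\le nd\Big(1-(1-1/r)^{1/d}\Big),$$
by the arithmetic–geometric mean inequality. The calendar has at most $B+d$ dates, which proves the upper bound.

For $r=1$, let $r\downarrow1$ in the lower bound. For the upper bound, merge $d$ optimal schedules, which share their final date. ∎

**Lemma 1.** *Let $r>1$, $\zeta=(1-1/r)^{1/d}$ and $a_i=\zeta^i/(n-1)$. If a calendar satisfies $\mu_S(a_i)\le r(1-\zeta^i)$ for $i=0,\dots,d-1$, then $|S|\ge\beta_{r,d}\,(n-1)$.*

*Proof.* For a gap of length $h$, we have $h\int_h^\infty a^{-2}da=1$. Summing over the gaps,
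$$|S|=\int_0^\infty\frac{1-\mu_S(a)}{a^2}\,da.\tag{5}$$
The numerator equals 1 for $a\ge a_0$. On $[a_i,a_{i-1})$ it is at least $r(\zeta^i-\zeta^d)$, because $r\zeta^d=r-1$. Hence
$$\frac{|S|}{n-1}\ge1+r\sum_{i=1}^{d-1}(\zeta^i-\zeta^d)(\zeta^{-i}-\zeta^{1-i})=1+r(d-1)(1-\zeta)-r\zeta+r\zeta^d.$$
The right side equals $rd(1-\zeta)$. ∎

**Lemma 2.** *Let $L\in\mathcal P$. Consider a partition $(\delta_i)$ of 1 with largest part $b$, and let $M(h)=\sum_i\delta_i\mathbf 1\{\delta_i\ge h\}$. Suppose a calendar $S$ satisfies:*

*(i) every gap of length $h$ ends by time $rM(h)$;*

*(ii) some date lies in $[b,rb]$.*

*Then $D_L(S)\le r\sum_iL(\delta_i)$.*

*Proof.* By (i), no gap is longer than $b$. Let $\theta^*=\rho(b)$. For $0\le\theta<\theta^*$, let $A(\theta)$ be the total length of the parts with rate above $\theta$. Note that $A(\theta)\ge b$.

If a gap of length $h$ has rate above $\theta$, then by quasiconcavity so does every length in $[h,b]$. Thus $A(\theta)\ge M(h)$, and
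$$\text{every gap with rate above }\theta\text{ ends by time }rA(\theta).\tag{6}$$

Call a gap *steep* if its rate exceeds $\theta^*$. If there is no steep gap, use the route through all dates. Otherwise, let $\sigma$ be the later of the date in (ii) and the end of the last steep gap. Step from 0 directly to $\sigma$, and then visit all remaining dates. A steep gap has a length $h\le b\le\sigma$ with $\rho(h)>\rho(b)$, so quasiconcavity forces $\rho(\sigma)\le\theta^*$.

In both cases, every step has rate at most $\theta^*$. By (6) and (ii), all steps with rate above $\theta<\theta^*$ end by time $rA(\theta)$, so their total length is at most $rA(\theta)$. The route therefore costs at most
$$\int_0^{\theta^*}rA(\theta)\,d\theta\le r\sum_iL(\delta_i).\qquad∎$$

With fixed curvature, $n$ dates serve any number of processes without loss. On $\mathcal P$, lossless sharing can require about $dn$ dates. Any positive tolerance removes this growth, because $\beta_{r,d}\uparrow\beta_r$ as $d\to\infty$.

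### 3.3. Unknown Single-Peaked Envelopes

The limit $\beta_r$ can be attained without knowing the envelopes. Set $e_r=0$ for $r\ge2$, and $e_r=\lceil\log_r(1/(r-1))\rceil$ for $1<r<2$. The *geometric calendar* consists of the dates
$$\min\Big\{1,\ r\Big(1-\big(1-\tfrac1{rn}\big)^k\Big)\Big\},\qquad k=0,1,\dots,\tag{7}$$
together with the dates $\min\{1,r^i/n\}$ for $1\le i\le e_r$.

**Theorem 3.** *For every $r>1$, the geometric calendar has factor $r$ for all of $\mathcal P$, and*
$$\beta_r\,(n-1)\le m_{\mathcal P}(n,r,\infty)\le\lceil\beta_r\,n\rceil+e_r.$$

*Proof.* The lower bound follows from Theorem 2 as $d\to\infty$. Let $q=1-1/(rn)$. Since $q^k\le e^{-k/(rn)}$, the sequence (7) reaches 1 by $k=\lceil\beta_rn\rceil$. It remains to check the conditions of Lemma 2 for an arbitrary partition of 1.

Before truncation at 1, the gap starting at the $k$th date of (7) has length $h=q^k/n\le1/n$. It ends at
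$$r-rnh+h\le r\big(1-(n-1)h\big).$$
At most $n-1$ parts are shorter than $h$, so $M(h)\ge1-(n-1)h$. This gives (i), which survives truncating and splitting gaps.

For (ii), note that $b\ge1/n$. If $b\ge1/((r-1)n)$, the first date at or after $b$ is at most $b+1/n\le rb$. Otherwise $b\le r^{e_r}/n$, and one of the dates $\min\{1,r^i/n\}$ with $0\le i\le e_r$ lies in $[b,rb]$. Here $1/n$ is a date by (7). ∎

For $r\ge2$, this determines the optimal size to within two dates. The calendar works because a process with only $n$ observations can use very short intervals on only a small share of the horizon. A common calendar needs equally short gaps on only a small share as well, while an equidistant one pays for them everywhere. Sorting the gaps lets a process skip all the long ones in a single step.

### 3.4. Arbitrary Envelopes

**Theorem 4.** *For $r<2$, no calendar has factor $r$ for all of $\mathcal A$. For $r\ge2$ and $R=\lfloor r\rfloor$,*
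$$\beta_R\,(n-1)\le m_{\mathcal A}(n,r,\infty)\le\beta_R\,n+\frac{84\sqrt n}{R}+1.$$

*Proof. Lower bounds.* Suppose $S$ has factor $r$ for all of $\mathcal A$, and let $R=\lfloor r\rfloor$. For $0<a<1/n$, put $b=1-(n-1)a$. Let $L$ equal $0$ on $[0,a]$, $1$ on $(a,b]$ and $r+1$ beyond $b$.

Since $C_n(L)\le1$, some route costs at most $r$. It has at most $R$ steps longer than $a$, and none longer than $b$. Consequently,
$$\mu_S(a)\le R\big(1-(n-1)a\big)^+.$$
This also holds for $a\ge1/n$, because $C_n(\Lambda_{1/n})=0$ forces $\mu_S(1/n)=0$.

If $R=1$, taking $a$ below the shortest gap gives a contradiction. If $R\ge2$, apply Lemma 1 with $R$ in place of $r$, and let $d\to\infty$.

*Construction.* We may assume $r=R$. If $n<42^2$, use $E_m$ with $m=\lceil r(n-1)/(r-1)\rceil$. It has factor $r$ by Theorem 1, and $m\le n+2n/r\le\beta_rn+84\sqrt n/r$.

For $n\ge42^2$, set $N=rn$, $K=n^{-1/2}$ and $\eta=14K\le1/3$. Define
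$$s_k=(r-\eta)\big(1-(1-1/N)^k\big),\qquad h_k=s_{k+1}-s_k=\frac{r-\eta-s_k}{N}\le K^2.$$
Let $m$ be the first index with $s_m\ge1$. We construct a route to $s_m$. Replacing $s_m$ by 1 can only lower its cost.

With $\varphi(x)=\ln(x/(x-1))$, we have $m\le\lceil N\varphi(r-\eta)\rceil$. Since $\varphi(r-\eta)\le\varphi(5/3)<1$, it follows that $m\le N$. Since $|\varphi'|\le18/(5r^2)$ on $[r-1/3,r]$, it also follows that $m\le\beta_rn+51\sqrt n/r+1$.

Fix $L$, and make $r$ copies of each part of an optimal partition of 1. Call these $N$ numbers *allowances*. They sum to $r$ and have total cost $rC_n(L)$. To *move with* a number $c$ means to step to the farthest date within distance $c$, which costs at most $L(c)$.

*Long allowances.* Move once with each allowance larger than $K$. If we reach $s_m$, we are done. Otherwise we end at some $s_k<1$.

Each move fell short of its allowance by less than $K^2$, and so advanced by more than $K/2$. There were thus fewer than $2/K$ moves, and their total shortfall is below $2K$. With $y=h_k$, the unused allowances sum to at least
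$$r-s_k-2K=Ny+12K.$$
Pad them with zeros to obtain $N$ numbers in $[0,K]$, with mean $\alpha\ge y+12K/N$.

*Short allowances.* Consider minimizing expected cost over the distributions on these numbers that have mean $\alpha$. This linear program has an optimal solution with at most two support points. Hence there are $0\le u\le\alpha\le v\le K$ and $p\in[0,1]$, with $\alpha=(1-p)u+pv$, such that the unused allowances cost at least
$$NL(u)+Np\big(L(v)-L(u)\big).$$
Any route has at most $m\le N$ steps. It therefore suffices to finish with steps of length at most $v$, of which at most $Np$ are longer than $u$.

If $u\ge y$, visit all remaining dates. Otherwise let $z=\max\{u,y/2\}$, so that $z<y<v$. By Lemma 3 below, the remaining gaps with lengths in $[z,y]$ can be crossed in at most $N(y-z)/(v-z)+4$ steps of length at most $v$.

Any later gaps are shorter than $z$. If $z=u$, cross them one at a time. If $z=y/2>u$, they are shorter than $h_0/2$, so they begin after time $(r-\eta)/2\ge1-7K$. Cross them by moving with $v$. Every move but the last advances by more than $v-z$ and ends before 1, so at most $7K/(v-z)+1$ moves are needed.

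Since $v-z\le K$, the number of steps after $s_k$ that are longer than $u$ is at most
$$\frac{N(y-z)+7K}{v-z}+5\le\frac{N(y-z)+12K}{v-z}\le N\,\frac{\alpha-z}{v-z}\le N\,\frac{\alpha-u}{v-u}=Np.\qquad∎$$

**Lemma 3.** *Let $0<z<y\le\min\{2z,v\}$. Consider consecutive gaps with lengths in $[z,y]$, each $1-1/N$ times as long as its predecessor. They can be crossed in at most $N(y-z)/(v-z)+4$ steps of length at most $v$.*

*Proof.* When the next gap has length $h$, cross $\lfloor v/h\rfloor$ gaps, or all that remain. Let $j_1\le\dots\le j_B$ be the successive values of $\lfloor v/h\rfloor$. Since $y\le2z$, we have $j_B\le2j_1+1\le3j_1$.

Give a gap of length $h$ the weight $f(h)=1/\lfloor v/h\rfloor$, which increases in $h$. For $i<B$, step $i$ crosses $j_i$ gaps, each of weight at least $1/j_{i+1}$. The total weight is therefore at least
$$\sum_{i<B}\frac{j_i}{j_{i+1}}\ge\sum_{i<B}\Big(1+\ln\frac{j_i}{j_{i+1}}\Big)\ge B-1-\ln3.$$

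The logarithms of successive lengths differ by at least $1/N$, and $f\le 1$. So the total weight is at most $1+N\int_z^yf(h)\,dh/h$. Lemma 4 in the Appendix bounds this integral by $(y-z)/(v-z)$. The result follows because $2+\ln3<4$. ∎

At integer factors, dropping the single-peak condition thus costs only lower-order terms. Between integers it matters, since on $\mathcal A$ the leading term is a step function of $r$. For finitely many known envelopes in $\mathcal A$, the lower bound of Theorem 2 and the upper bound of Theorem 4 apply, but we have not determined the exact coefficient.

## 4. Extensions

### 4.1. Continuous Envelopes and Random Calendars

The lower bounds for $\mathcal P$ do not depend on the jump in $\Lambda_a$. For $\kappa>1$, the envelope $\min\{\delta,\kappa(\delta-a)^+\}$ is continuous and S-shaped. It lies between $\Lambda_{a\kappa/(\kappa-1)}$ and $\Lambda_a$. Using it in place of $\Lambda_a$ rescales the thresholds in Lemma 1, and multiplies that bound by $1-1/\kappa$. Since sizes are integers, taking $\kappa$ large recovers the lower bounds of Theorems 2 and 3 for continuous S-shaped envelopes. Letting $\kappa\to\infty$ likewise recovers the ratio $m/(m-n+1)$ in Theorem 1.

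Randomization does not improve the leading terms in Theorems 2 and 3. Identity (5) is affine in $\mu_S$. Their lower bounds therefore apply to $\mathbb E|S|$ when we require only $\mathbb E\,D_L(S)\le rC_n(L)$.

### 4.2. Non-stationary Envelopes

Stationarity cannot be dropped from Theorems 3 and 4. Given a calendar, choose $0<a<s_1$, and let
$$\ell(t,\delta)=-(\delta-a-t/a)^+$$
be the lower bound on the change over a period of length $\delta$ starting at $t$. This function is increasing in $t$ and jointly concave, as in ITY's Theorem 4(ii). Observing at $a$ and at 1 guarantees zero deterioration. In the calendar, every route costs at least $s_1-a>0$. Thus no calendar has a finite factor for that class.

### 4.3. Small Budgets

The construction in Theorem 4 improves on equal spacing only for large $n$. The following alternative is useful for small $n$.

**Proposition 2.** *Let $r\ge2$ be an integer and $N=rn$. Let $m$ be the least positive integer with $m-m(m-1)/(2N)\ge n$. The calendar with gaps $h_i=(1-i/N)/n$ for $0\le i<m$, truncated at 1, has factor $r$ for all of $\mathcal A$.*

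*Proof.* The condition on $m$ says that the gaps sum to at least 1, and it holds at $m=N$. Let $s_i$ denote the untruncated dates. Move once with each of the $N$ allowances, longest first, and suppose we end at $s_k$ with $k<m$.

An allowance that advances us to $s_i$ exceeds its step by less than $h_i$. These indices $i$ are distinct and lie in $\{1,\dots,k\}$. Once an allowance fails to advance us, all later ones fail too, so each failing allowance is below $h_k$. Summing over all allowances,
$$r<s_k+\sum_{i=1}^kh_i+(N-k)h_k=\frac1n\Big(2k-\frac{k^2}N+\frac{(N-k)^2}N\Big)=r,$$
which is a contradiction. ∎

## 5. Numerical Illustration

Table 1 evaluates the coefficients of $n$ in Theorems 1–3.

| Factor $r$ | Equidistant (at least) | $d=2$, known | $d=10$, known | Unknown envelopes |
|---|---|---|---|---|
| 1.01 | 101 | 1.82 | 3.73 | 4.66 |
| 1.1 | 11 | 1.54 | 2.35 | 2.64 |
| 1.5 | 3 | 1.27 | 1.56 | 1.65 |
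| 2 | 2 | 1.17 | 1.34 | 1.39 |
| 3 | 1.5 | 1.10 | 1.19 | 1.22 |

**Table 1.** Common dates needed per individual observation, for single-peaked envelopes, as $n\to\infty$.

For a finite example, take a ten-year horizon with $n=10$ and $r=2$. On $\mathcal P$, equal spacing needs 18 visits, and every calendar needs at least 13. The geometric calendar uses 14. Its first interval is twelve months, and each later one is 5% shorter until the horizon is reached. Proposition 2 covers all stationary envelopes with 16 visits. These figures do not carry over to ITY's cardiac transplant model, whose bounds depend on time and state.

## Appendix A: An Integral Inequality

**Lemma 4.** *If $0<z<y\le\min\{2z,v\}$, then*
$$\int_z^y\frac{dh}{h\lfloor v/h\rfloor}\le\frac{y-z}{v-z}.$$

*Proof.* Rescale so that $z=1$. Put $c=v-1$ and $\lambda(h)=h\lfloor v/h\rfloor$. We must show that
$$F(y):=\int_1^y\frac{c-\lambda(h)}{\lambda(h)}\,dh\le0.$$
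We pair each interval on which the integrand is positive with an interval just before it on which it is negative.

Let $z_j=v/(j+1)$, so that $\lambda(h)=jh$ on $(z_j,z_{j-1}]$ for $j\ge1$. On this interval, the integrand is positive exactly on $(z_j,c/j)$, which is nonempty only if $z_j>1$.

For $1<z_j<2$, put $x_j=z_j-1$, and let $P_j$ be the integral over $(z_j,\min\{2,c/j\})$. Since $\lambda\ge jz_j$ there and $c-jz_j=x_j$,
$$P_j\le\frac{x_j^2-\big((c-2j)^+\big)^2}{2j^2z_j}.\tag{8}$$

Let $-Q_j$ be the integral over $(\max\{1,c/(j+1)\},z_j]$. This interval lies in $(z_{j+1},z_j]$, because $z_{j+1}$ is a weighted average of $1$ and $c/(j+1)$. On it, $c<\lambda\le v$. Substituting $w=v-\lambda$ and setting $\gamma_j=\min\{1,(j+1)x_j\}$ gives
$$Q_j\ge\frac1{(j+1)v}\int_0^{\gamma_j}(1-w)\,dw=\frac{\gamma_j(2-\gamma_j)}{2(j+1)^2z_j}.\tag{9}$$
All these intervals are disjoint, so
$$F(y)\le\sum_{j:\,1<z_j<y}(P_j-Q_j).\tag{10}$$

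Suppose $x_j\le j/(j+1)$. If $\gamma_j=1$, then (8) and (9) give $P_j\le Q_j$ directly. If $\gamma_j=(j+1)x_j$, they give $Q_j\ge x_j^2/(2z_j)\ge P_j$.

The only other possibility is $j/(j+1)<x_j<1$, that is, $2j+1<v<2j+2$. This holds for at most one $j$. If it holds for none, we are done. Otherwise, (10) settles $y\le z_j$, and $F$ increases on $[z_j,2]$. It remains to prove $F(2)\le0$.

*Case $j\ge2$.* Here $\gamma_j=1$ and $c-2j=(j+1)x_j-j>0$. The numerator in (8) equals $j(1-x_j)\big((j+2)x_j-j\big)$, which is at most $j/(j+2)$. Therefore
$$P_j-Q_j\le\frac1{2z_j\,j(j+2)(j+1)^2}.$$
Also, $(j+2)x_{j+1}=v-j-2\in(j-1,j)$. Thus $\gamma_{j+1}=1$ and $x_{j+1}<j/(j+2)$, so
$$Q_{j+1}-P_{j+1}\ge\frac{2j+1}{2z_{j+1}(j+1)^2(j+2)^2}.$$
The second bound exceeds the first, since $z_{j+1}<z_j$ and $2j+1\ge j+2$. By (10), $F(2)\le0$.

*Case $j=1$.* Here $3<v<4$, and direct integration gives
$$\Delta(v):=-\frac{F(2)}c=\frac1{v-1}-\frac13\ln\frac v3-\frac12\ln\frac32-\ln\frac4v.$$
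We have $\Delta(3)=\tfrac12\big(1-\ln\tfrac83\big)>0.009$ and
$$\Delta'(v)=\frac1v\Big(\frac23-\frac v{(v-1)^2}\Big).$$
The bracket is increasing. It equals $-1/12$ at $v=3$ and is positive at $v=3.2$. Hence $\Delta(v)>0.009-0.2/36>0$ on $[3,4]$. ∎
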